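# Optimal tradeoff between encoding gates and readout gain in univariate quantum Fourier models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential data encoding lets $N$ Pauli rotations generate $3^N$ Fourier frequencies. A target series is reproduced only after the measured expectation value is multiplied by a gain $\Lambda$, and the number of circuit runs grows as $\Lambda^2$. We determine the exponential growth rate of the smallest gain that suffices for every bounded univariate series with $K=2^{RN}$ terms, for each $R<\log_23$, when the trainable blocks are unrestricted and the encoding weights may be tuned. The dimension-counting bound $\Lambda^2\approx K/2^N$ is attained for $2^N\le K\le 8^{N/2}$ and at no larger rate. Beyond this threshold the exponent follows an explicit entropy curve that ends at $\Lambda^2\approx2^{2N/3}$. The lower bound holds for arbitrary real weights, any reuploading architecture, and relative $L^2$ error up to $1/2$. It is matched by one layer of single-qubit rotations with random integer weights, which expresses any one target, fixed in advance, exactly with probability exponentially close to one. Powers of three are exponentially worse. For exact expression at large $K$ they need $\Lambda^2\ge K^{0.658}$ on some targets, whereas random weights on an arbitrarily small fraction more gates give $\Lambda^2\le K^{0.421}$.

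## I. INTRODUCTION

Parametrized quantum circuits are the main candidates for machine learning on present-day quantum processors [1]. On such hardware both gates and circuit runs are scarce. A design that saves on one of these resources can be judged only when its cost in the other is known.

A circuit that encodes its input in Pauli rotations computes a finite Fourier series [2]. Shin, Teo and Jeong [3] showed that the weights $1,3,\ldots,3^{N-1}$ produce $3^N$ consecutive frequencies, and that no choice of weights produces more. Hence $\log_3K$ encoding gates suffice for a series with $K$ terms, provided that its amplitude may be rescaled. Later work studied maximal spectra for other generators [4,5] and made the weights trainable [6].

Much less is known about the rescaling. Kordzanganeh *et al.* [7] asked for a quantitative account of the coefficients that exponential encodings can reach. Mhiri *et al.* [8] related the variance of a coefficient in a random circuit to the redundancy of its frequency. Sulimov and Lehmann [9] found ceilings on individual coefficients for unweighted encodings. No rescaling is needed if the number of gates is proportional to $K$ [10], while capacity bounds for quantum measurements [11] indicate that $2^N$-dimensional states require a squared rescaling factor of order at least $K/2^N$. To our knowledge, the factor actually required by Pauli encodings with between $\log_3K$ and $\log_2K$ gates has not been determined.

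In this article, we determine it to leading exponential order throughout this range, for one input variable and unrestricted trainable blocks. A threshold appears at $K=8^{N/2}$. Below it, dimension counting is the only obstruction. Above it, most frequencies necessarily have low redundancy, and every Pauli-encoded circuit pays an additional exponential factor. In both regimes the optimum is attained by the parallel circuit of Ref. [3] once its weights are drawn at random. We then show that the weights $3^{j-1}$ miss the optimum by an exponential factor.

## II. PAULI-DATA-ENCODED MODELS WITH READOUT GAIN

Let $K=2d+1$. Following Ref. [3], let $C_K$ be the convex set of real Fourier series of degree at most $d$ with $|f(x)|\le1$. Norms and inner products of functions refer to the uniform probability measure on $[0,2\pi]$, and $\|\cdot\|$ on matrices is the operator norm.

An *$N$-gate model* is a function $f_{\rm Q}(x)=\langle\psi(x)|O|\psi(x)\rangle$, where $O$ is Hermitian, $\|O\|\le1$, and

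$$
|\psi(x)\rangle=W_N\,e^{-i\beta_NxP_N/2}\,W_{N-1}\cdots W_1\,e^{-i\beta_1xP_1/2}\,W_0|0\rangle . \tag{1}
$$

The $P_j$ are Pauli operators, the weights $\beta_j$ are real, and the $W_j$ are arbitrary $x$-independent unitaries on any number of qubits. By dilation, this includes $x$-independent noise and intermediate measurements. The frequencies of $f_{\rm Q}$ lie in the *spectrum* $\{s\cdot\beta:s\in\{-1,0,1\}^N\}$.

The *parallel model* of Ref. [3] is a special case. It has exactly $N$ qubits, one encoding layer $\bigotimes_je^{-i\beta_jxZ/2}$ between two trainable unitaries, and a single-qubit $Z$ measurement.

A model expresses $f$ with *gain* $\Lambda$ if $f=\Lambda f_{\rm Q}$. One run then gives an estimate $\pm\Lambda$ of $f(x)$, with variance $\Lambda^2-f(x)^2$. For large gains, the number of runs needed for a given precision is therefore proportional to $\Lambda^2$. Allowing a relative error $\epsilon$, we define

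$$
\Lambda_\epsilon(N,K)=\sup_{f\in C_K}\ \inf\big\{\Lambda\ge0:\ \|f-\Lambda f_{\rm Q}\|_2\le\epsilon\|f\|_2\ \text{ for some $N$-gate model}\big\}. \tag{2}
$$

The model in Eq. (2), including its weights, may depend on $f$. The weights stay the same from run to run. Frequency counting [3] gives $\Lambda_0(N,K)=\infty$ for $K>3^N$.

## III. OPTIMAL TRADEOFF BETWEEN ENCODING GATES AND GAIN

Let $h$ be the binary entropy in bits, and put $r(p)=h(p)+1-p$. The function $r$ decreases on $[1/3,1]$, with $r(1/3)=\log_23$ and $r(1/2)=3/2$. Set $p(R)=1/2$ for $R\le3/2$. For $3/2<R\le\log_23$, let $p(R)\in[1/3,1/2)$ solve $r(p)=R$. Define the continuous function

$$
E(R)=\max\{0,\;R-h(p(R))\}=
\begin{cases}
0, & R\le1,\\
R-1, & 1\le R\le 3/2,\\
1-p(R), & 3/2\le R\le\log_23 .
\end{cases} \tag{3}
$$

**Theorem 1.** *Fix $0<R<\log_23$ and $0\le\epsilon\le1/2$. If $N\to\infty$ and $N^{-1}\log_2K\to R$, then*

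$$
\Lambda_\epsilon(N,K)^2=2^{[E(R)+o(1)]N}. \tag{4}
$$

In particular, $E(R)>R-1$ whenever $R>3/2$, and $E(R)\to2/3$ as $R\to\log_23$. The following table restates the result in terms of $K$.

| Rate $R$ | Gates $N/\log_3K$ | Run overhead $\Lambda^2$ |
|---|---|---|
| $1$ | $1.585$ | $K^{o(1)}$ |
| $3/2$ | $1.057$ | $K^{1/3}$ |
| $1.571$ | $1.009$ | $K^{0.382}$ |
| $\to\log_23$ | $\to1$ | $\to K^{0.4206}$ |

The following count explains the form of Eq. (3). A frequency $s\cdot\beta$ arises from pairs of bit strings with $k-k'=s$. If $s$ has $z$ zeros, the strings agree in $z$ places, and each $k$ has $\binom Nz$ partners of this kind. Spreading $K$ generic coefficients over such pairs costs a squared gain of about $K/\binom Nz$, which favors $z=N/2$. However, only $\binom Nz2^{N-z}\approx2^{r(z/N)N}$ vectors $s$ have $z$ zeros, and at least $K$ of them are needed. For $K>8^{N/2}$ this forces $z$ below $N/2$.

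The lower bound holds for almost all series with coefficients of equal size. Let $\sigma_1,\ldots,\sigma_d$ be independent uniform signs, and set

$$
\Phi(x)=2\sum_{m=1}^d\sigma_m\cos mx,\qquad f_\sigma=\Phi/\|\Phi\|_\infty\in C_K . \tag{5}
$$

**Theorem 2.** *Fix $1<R<\log_23$ and $\eta>0$, and let $2^{RN}\le K\le3^N$. With probability $1-o(1)$ over the signs, every $N$-gate model with $\|f_\sigma-\Lambda f_{\rm Q}\|_2\le\frac12\|f_\sigma\|_2$ has $\Lambda^2\ge2^{[E(R)-\eta]N}$.*

The weights and the circuit may be chosen after the signs. The proof is in Appendix A.

## IV. ATTAINING THE TRADEOFF WITH RANDOM ENCODING

Fix $1<R<\log_23$, a prime $Q$ with $2^{RN}<Q\le2^{RN+1}$, and a constant $J$. Put $N_c=\lceil\log_2(N+2)\rceil$ and $n=N-J-N_c-1$. We use the

$$
\textbf{random encoding scheme:}\quad
\beta=(b_1,\ldots,b_n,\ t_1,\ldots,t_J,\ Q,2Q,\ldots,2^{N_c-1}Q,\ 1), \tag{6}
$$

where the $b_i$ and $t_j$ are independent and uniform in $\{1,\ldots,Q\}$.

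**Theorem 3.** *For every $1<R<\log_23$ and $\eta>0$ there are $J$ and $c_0>0$ such that the following holds for all large $N$. Let $K\le2^{RN}$ and fix any $f\in C_K$. With probability at least $1-2^{-c_0N}$ over the weights (6), some parallel model with these weights satisfies $f=\Lambda f_{\rm Q}$ exactly, with $\Lambda^2=2^{[E(R)+\eta]N}$.*

The distribution of the weights does not depend on the target. By averaging, for any probability distribution over targets there is also one weight vector that serves all but a fraction $2^{-c_0N}$ of them.

Theorem 1 follows from Theorems 2 and 3 and the continuity of $E$. For $R\le1$, use Theorem 3 at a rate slightly above 1, and note that the target $f=1$ forces $\Lambda\ge1/2$.

The construction, given in Appendix B, treats the large Fourier coefficients of $f$ one at a time. It spreads the remaining ones over pairs $(k,k')$ with a prescribed number of agreements. The gates $t_j$ correct the unevenness of the random spectrum, and the multiples of $Q$ undo reduction modulo $Q$.

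The main difficulty is to bound the norm of the resulting observable. It has exponentially many distinct entries, but they depend on only $O(N)$ random numbers, and the target is arbitrary. We control all their dependencies by one inequality (Lemma B.2). It estimates part of each moment in frequency space and the rest in input space, with the division supplied by a matroid packing theorem.

Two consequences concern the choice of architecture. First, serial reuploading and additional qubits do not improve the exponent of a single parallel layer. Second, Ref. [3] mentions nonlocal generators as a way to enlarge the spectrum. For $1<R\le3/2$, no single encoding layer with a fixed $N$-qubit generator achieves a smaller exponent than Eq. (6); see the end of Appendix A.

## V. COMPARISON WITH EXPONENTIAL ENCODING

With the weights $3^{j-1}$, each frequency comes from exactly one vector $s$. This maximizes the spectrum, but it also means that the target fixes the response of the circuit to all rotation angles, including combinations that no input $x$ produces.

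**Proposition 4.** *Let $K=3^N$, and consider $N$-gate models whose weights are $1,3,\ldots,3^{N-1}$ in any order.*

*(a) There is an $f\in C_K$ for which $f=\Lambda f_{\rm Q}$ requires*

$$
\Lambda\ge\frac{(1/3+2\sqrt3/\pi)^N}{1+N\ln3}. \tag{7}
$$

*(b) With probability $1-o(1)$, the equality $f_\sigma=\Lambda f_{\rm Q}$ requires $\Lambda^2\ge(5/3)^N/N^{O(1)}$.*

The proof is in Appendix C. For large $K$, the two bounds give $\Lambda^2\ge K^{0.658}$ and $\Lambda^2\ge K^{0.464}$. In case (a) the circuit must output the target with an amplitude below $2^{-N/2}$, which is the barren-plateau scale used in Ref. [3].

In contrast, $E(R)/R<2/(3\log_23)<0.421$ for all $R<\log_23$. Hence, for any fixed $\delta>0$ and large $K$, random encoding with $\lceil(1+\delta)\log_3K\rceil$ gates expresses each of these targets with $\Lambda^2\le K^{0.421}$, with high probability.

## VI. DISCUSSIONS

The count $\log_3K$ of Ref. [3] is the endpoint of a tradeoff between encoding gates and circuit runs, whose exponent is given by Eq. (3). The curve has infinite slope at that endpoint, so the last few gates are the most expensive ones to remove. Frequency collisions, which exponential encoding is designed to avoid, are what the optimal construction uses.

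The result has several limits. The trainable blocks are not efficient, as must be expected for a family with $K$ free coefficients, so no computational advantage is implied. We consider one input variable and expectation-value readout, and we do not determine subexponential factors or the exponent at $R=\log_23$ itself. Finally, Theorem 3 holds for each target separately. Whether one weight vector attains the same exponent for all of $C_K$ simultaneously remains open.

## APPENDIX A: LOWER BOUND ON THE GAIN

### 1. Useful estimates

We use two standard results.

The Salem–Zygmund inequality [12] gives $\|\Phi\|_\infty=O(\sqrt{d\log d})$ with probability $1-o(1)$. For $K\le3^N$ we may therefore assume

$$
\|\Phi\|_\infty\le N\sqrt d . \tag{A1}
$$

For fixed Hermitian $M\times M$ matrices $A_m$ with $\|\sum_mA_m^2\|\le v$, the matrix Rademacher inequality [13] states that $\Pr[\|\sum_m\sigma_mA_m\|\ge t\sqrt v]\le2Me^{-t^2/2}$.

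**Lemma A.1.** *Let $S\subset\mathbb Z$ be finite and let $\Gamma\subseteq\{\pm1,\ldots,\pm d\}$ be symmetric. Put $g=\sum_{m\in\Gamma}\sigma_{|m|}e^{imx}$, and let $A_{uu'}=\hat g(u-u')$ for $u,u'\in S$. If each row of $A$ has at most $\tau$ nonzero entries, then*

$$
\Pr\big[\|A\|\ge t\sqrt{2\tau}\big]\le2|S|e^{-t^2/2}. \tag{A2}
$$

*Moreover, for any vector-valued $\chi(x)=\sum_{u\in S}\chi_ue^{iux}$ and any $\|O\|\le1$,*

$$
\big|\big\langle g,\langle\chi|O|\chi\rangle\big\rangle\big|\le\|A\|\sum_u\|\chi_u\|^2 . \tag{A3}
$$

*Proof.* Let $Y_m$ have entry 1 where $u-u'=m$ and 0 elsewhere. Then $A=\sum_{m\in\Gamma,m>0}\sigma_m(Y_m+Y_m^\top)$, and

$$(Y_m+Y_m^\top)^2\le2(Y_mY_m^\top+Y_m^\top Y_m).$$

The sum of the right-hand sides is diagonal with entries at most $2\tau$, which gives (A2). The left side of (A3) equals $|\sum_{u,u'}A_{uu'}\langle\chi_u|O|\chi_{u'}\rangle|$, the modulus of a quadratic form of $A\otimes O$. ∎

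Up to a global phase, the $j$th encoding gate is $(1+P_j)/2+e^{i\beta_jx}(1-P_j)/2$. Expanding Eq. (1), we may thus write

$$
\psi(x)=\sum_{k\in\{0,1\}^N}v_k\,e^{i(k\cdot\beta)x},\qquad\|v_k\|\le1 . \tag{A4}
$$

### 2. Test functions for all integer weights

Let $b\in\mathbb Z^N$. We define a parameter $p'$ and a set $B(b)$ in two cases.

- If $R\le3/2$, put $p'=1/2$ and $B(b)=\varnothing$.
- If $R>3/2$, take $p(R)<p'<1/2$. Let $B(b)$ consist of the numbers $s\cdot b$ for which $s\in\{-1,0,1\}^N$ has more than $p'N$ zeros.

Choose $p'$ and $0<\delta<1$ so that $R-h(p')-\delta>E(R)-\eta$, and in the second case also $r(p')+\delta<R$. With $D=\lceil2^{\delta N}\rceil$, define

$$
S(b)=\{k\cdot b+y:\ k\in\{0,1\}^N,\ y\in\mathbb Z,\ |y|\le D\}.
$$

Let $\Gamma(b)$ be the set of nonzero integers in $[-d,d]$ at distance more than $2D$ from every element of $B(b)$. Denote the corresponding objects of Lemma A.1 by $g_b$ and $A_b$.

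In the second case,

$$|B(b)|\le\sum_{i>p'N}\binom Ni2^{N-i}\le N2^{r(p')N}.$$

Thus only $o(d)$ frequencies are removed, and in both cases

$$
\|\Phi-g_b\|_2^2=o(d)\quad\text{uniformly in }b. \tag{A5}
$$

If the entry of $A_b$ at $(k\cdot b+y,\ k'\cdot b+y')$ is nonzero, then $(k-k')\cdot b\notin B(b)$. In the second case, $k'$ must then agree with $k$ in at most $p'N$ places. In both cases, each row has at most

$$
\tau=(2D+1)2^{h(p')N}
$$

nonzero entries.

Although $b$ is unbounded, it produces few different matrices. Call $s$ *small* if $|s\cdot b|\le d+2D$. The small vectors and their values $s\cdot b$ determine $\Gamma(b)$. They also determine which pairs $(k,y)$ represent the same element of $S(b)$, and all differences of size at most $d$ between elements. Hence they determine $A_b$ as a function of the signs, up to a relabeling of its indices.

These data are in turn fixed by a maximal linearly independent set of small vectors together with their values. Indeed, the value of any vector in their span can be computed, and no vector outside their span is small. There are therefore $2^{O(N^2)}$ possibilities. By (A2) with $t=N^2$ and a union bound, with probability $1-o(1)$,

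$$
\|A_b\|\le N^2\sqrt{2\tau}\quad\text{for all }b\in\mathbb Z^N. \tag{A6}
$$

### 3. Proof of Theorem 2

To handle real weights, fix a smooth function $0\le w\le1$ with compact support in $(0,2\pi)$ and $\|w\|_2^2\ge0.95$.

We have $\langle\Phi,w^2\Phi\rangle=\sigma^\top G\sigma$, where $G_{mm'}=4\langle\cos mx,w^2\cos m'x\rangle$ and $0\le G\le2$. This quadratic form has mean $\operatorname{tr}G\ge1.9d-O(1)$ and variance at most $2\operatorname{tr}G^2\le8d$. So, with probability $1-o(1)$,

$$
\langle\Phi,w^2\Phi\rangle\ge1.8d. \tag{A7}
$$

Assume (A1), (A6) and (A7). Take any model as in the theorem, and put $b_j=\lfloor\beta_j\rfloor$. Since $\|w^2g_b\|_2\le\|\Phi\|_2=\sqrt{2d}$, the approximation hypothesis and (A5) give, for large $N$,

$$
\Lambda\|\Phi\|_\infty\langle f_{\rm Q},w^2g_b\rangle\ \ge\ \langle\Phi,w^2g_b\rangle-d\ \ge\ 0.8d-o(d)\ \ge\ d/2 . \tag{A8}
$$

Next, expand $w\psi=\sum_{u\in\mathbb Z}\chi_ue^{iux}$ on $[0,2\pi]$. Parseval's identity gives $\sum_u\|\chi_u\|^2\le1$. By (A4), $\chi_u=\sum_kv_k\hat w(u-k\cdot\beta)$, where the Fourier transform $\hat w$ decays faster than any power.

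If $u\notin S(b)$, then $|u-k\cdot\beta|>D-N$ for every $k$. Hence, for a sufficiently large constant $q$ and all large $N$,

$$
\sum_{u\notin S(b)}\|\chi_u\|\le2^NC_q(D-N)^{1-q}\le4^{-N}.
$$

The truncation $\chi=\sum_{u\in S(b)}\chi_ue^{iux}$ therefore satisfies $|w^2f_{\rm Q}-\langle\chi|O|\chi\rangle|\le3\cdot4^{-N}$ pointwise. Using $\|g_b\|_2\le2^N$, (A3) and (A6), we obtain

$$
\langle f_{\rm Q},w^2g_b\rangle\le N^2\sqrt{2\tau}+1 .
$$

Together with (A1) and (A8), this yields

$$
\Lambda^2\ge\frac{d}{32N^6\tau}\ge2^{[R-h(p')-\delta-o(1)]N},
$$

which proves the theorem. ∎

A single encoding layer with any fixed $N$-qubit generator produces a state of the form (A4), with $2^N$ fixed real frequencies in place of the $k\cdot\beta$. Let $S$ be the $D$-neighborhood of their integer parts, and take $B=\varnothing$. The same proof, now without a union bound, gives $\Lambda^2\ge2^{(R-1-\eta)N}$.

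## APPENDIX B: EXACT EXPRESSION WITH RANDOM ENCODING

### 1. Combining parallel models

For a list of weights $\beta$ and a complex function $f$, let $\|f\|_\beta$ be the infimum of $\|X\|$ over all representations

$$
f(x)=\sum_{k,k'}\sqrt{\pi_k\pi_{k'}}\,X_{kk'}\,e^{i(k-k')\cdot\beta x}. \tag{B1}
$$

Here $\pi$ is a probability distribution on bit strings and $X$ is a complex matrix.

**Lemma B.1.**

*(a) $\|\cdot\|_\beta$ is homogeneous and satisfies the triangle inequality.*

*(b) $\|e^{imx}\|_\beta\le2$ for every $m$ in the spectrum of $\beta$.*

*(c) $\|f_1f_2\|_{(\beta,\beta')}\le\|f_1\|_\beta\|f_2\|_{\beta'}$.*

*(d) If $f$ is real and $\|f\|_\beta<\Lambda$, then $f=\Lambda f_{\rm Q}$ for a parallel model with weights $(\beta,1)$.*

*Proof.* (a) Homogeneity is clear. Let $(\pi^{(i)},X_i)$ represent $f_i\ne0$ for $i=1,2$. Put $\lambda_i=\|X_i\|/(\|X_1\|+\|X_2\|)$ and $\pi=\sum_i\lambda_i\pi^{(i)}$. Let $D_i$ be diagonal with entries $(\lambda_i\pi^{(i)}_k/\pi_k)^{1/2}$, where $0/0=0$. Then $\pi$ and $X=\sum_iD_i(X_i/\lambda_i)D_i$ represent $f_1+f_2$. Since $\sum_iD_i^2\le1$, we have $\|X\|\le\|X_1\|+\|X_2\|$.

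(b) If $m=(k-k')\cdot\beta$, take $\pi$ uniform on $\{k,k'\}$ and $X$ proportional to $|k\rangle\langle k'|$.

(c) Take tensor products.

(d) Since $f$ is real, we may replace $X$ by its Hermitian part. The state $\sum_k\sqrt{\pi_k}|k\rangle$ and the observable $O=X^\top/\Lambda$ then output $f/\Lambda$. Add one qubit in the state $|0\rangle$ and measure $O\otimes Z+\sqrt{1-O^2}\otimes\sigma_x$, which leaves the output unchanged. This operator is Hermitian, traceless and squares to the identity. It is therefore unitarily equivalent to a single-qubit $Z$. ∎

### 2. Sums over subspaces

Let $\mathbb F$ be the field of integers modulo the odd prime $Q$. For $a:\mathbb F\to\mathbb C$, write $\check a(y)=\sum_ma(m)e^{2\pi imy/Q}$. Given $0<\theta\le1$, call $a$ *$\theta$-flat* if

$$
\sum_m|a(m)|^2\le1,\qquad\max|a|\le\theta^{1/2},\qquad\max|\check a|\le\theta^{-1/2}.
$$

The complex conjugate of a $\theta$-flat function is $\theta$-flat.

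**Lemma B.2.** *If $a_1,\ldots,a_L$ are $\theta$-flat and $U\subseteq\mathbb F^L$ is an affine subspace of dimension $\rho$, then*

$$
\Big|\sum_{u\in U}\prod_{i=1}^La_i(u_i)\Big|\le\theta^{L/2-\rho}. \tag{B2}
$$

*Proof.* For a linear space $Z\subseteq\mathbb F^I$ and $F\subseteq I$, let $Z(F)$ be the subspace of vectors supported in $F$. An *information set* is a set $F$ for which the restriction map $Z\to\mathbb F^F$ is bijective.

Edmonds' theorem [14] states that a matroid on $I$ has two disjoint bases if and only if $|F|\ge2[\operatorname{rank}I-\operatorname{rank}(I\setminus F)]$ for all $F\subseteq I$. Applied to the coordinate functionals of $Z$, it gives two disjoint information sets whenever

$$
\dim Z(F)\le|F|/2\quad\text{for all }F\subseteq I. \tag{B3}
$$

Suppose that (B3) holds, and that functions $\alpha_i$ satisfy $\sum|\alpha_i|^2\le M$ and $\max|\alpha_i|\le M'$. Bound the factors outside the two information sets by $M'$, and apply Cauchy–Schwarz to the two remaining products. For every coset $Z'$ of $Z$, this gives

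$$
\sum_{u\in Z'}\prod_{i\in I}|\alpha_i(u_i)|\le M^{\dim Z}(M')^{|I|-2\dim Z}. \tag{B4}
$$

Let $U_0$ be the linear space parallel to $U$. Choose a set of coordinates $F_*$ that maximizes $2\dim U_0(F_*)-|F_*|$. Put $Y=U_0(F_*)\subseteq\mathbb F^{F_*}$, and let $Z$ be the projection of $U_0$ onto the other coordinates. Then $\dim Y+\dim Z=\rho$.

Maximality of $F_*$ gives

$$
\dim Z(F)=\dim U_0(F_*\cup F)-\dim U_0(F_*)\le|F|/2
$$

for $F$ disjoint from $F_*$, and

$$
\dim Y^\perp(F)=|F|-\dim U_0(F_*)+\dim U_0(F_*\setminus F)\le|F|/2
$$

for $F\subseteq F_*$. So both $Z$ and $Y^\perp\subseteq\mathbb F^{F_*}$ satisfy (B3).

Fix the coordinates of $u\in U$ outside $F_*$. Those in $F_*$ then range over a coset $Y'$ of $Y$. By Fourier inversion,

$$
\Big|\sum_{u\in Y'}\prod_{i\in F_*}a_i(u_i)\Big|\le Q^{-\dim Y^\perp}\sum_{y\in Y^\perp}\prod_{i\in F_*}|\check a_i(y_i)|\le\theta^{|F_*|/2-\dim Y}.
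$$

The last step is (B4) with $M=Q$ and $M'=\theta^{-1/2}$.

The remaining coordinates range over a coset of $Z$. By (B4) with $M=1$ and $M'=\theta^{1/2}$, they contribute at most $\theta^{(L-|F_*|)/2-\dim Z}$. The product of the two bounds is (B2). ∎

### 3. Norm of the observable

Let $T$ be the set of vectors in $\{-1,0,1\}^n$ with exactly $z$ zeros. Put $\Delta=\binom nz$, so that $|T|=\Delta2^{n-z}$. Assume $\Delta\le Q\le|T|$, and set $\theta=\Delta/Q$.

For uniformly random $b\in\mathbb F^n$, define the normalized redundancy

$$
\nu(m)=\frac Q{|T|}\,\#\{s\in T:\ s\cdot b=m\},\qquad m\in\mathbb F .
$$

For $\alpha:\mathbb F\to\mathbb C$ and $1\le j\le J$, define the $2^n\times2^n$ matrix

$$
X_j[\alpha]_{kk'}=\theta^{-1}\,\mathbf 1[k-k'\in T]\ \alpha\big((k-k')\cdot b+t_j\big). \tag{B5}
$$

**Lemma B.3.** *Fix a $\theta$-flat function $a$, elements $t_1,\ldots,t_J\in\mathbb F$, an index $j\le J$, a set $I\subseteq\{1,\ldots,j-1\}$, and an integer $\ell\ge1$. Let $X=X_j[a\prod_{i\in I}\nu(\cdot-t_i)]$ and $L=2\ell J$. Then*

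$$
\mathbb E_b\operatorname{tr}(XX^\dagger)^\ell\le(1+3^L)^L\,2^n\,\theta^{-\ell}. \tag{B6}
$$

*Proof.* We use the trace method [15]. Expand the trace over closed walks $k_0,\ldots,k_{2\ell}=k_0$. Their steps $s_e=(-1)^{e-1}(k_{e-1}-k_e)$ lie in $T$. Expand each redundancy factor as

$$
\nu(s_e\cdot b+t_j-t_i)=\frac Q{|T|}\sum_{s_{e,i}\in T}\mathbf 1\big[(s_{e,i}-s_e)\cdot b=t_j-t_i\big].
$$

A term of the resulting sum is specified by a walk and by the auxiliary vectors $s_{e,i}$. List the steps first and the auxiliary vectors afterward. This list has at most $L$ entries.

Call an entry *new* if it lies outside the $\mathbb F$-span of the earlier entries. Suppose that there are $\rho$ new steps and $\xi$ new auxiliary vectors. Let $\mathcal S$ be the span of the steps, and $\mathcal C$ the span of the differences $s_{e,i}-s_e$. Then $\dim\mathcal S=\rho$ and $\dim(\mathcal S+\mathcal C)=\rho+\xi$.

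The linear constraints on $b$ hold with probability $0$ or $Q^{-\dim\mathcal C}$. Conditioned on them, the vector $(s_e\cdot b+t_j)_{e\le2\ell}$ is uniform on an affine space of dimension

$$
\rho'=\rho+\xi-\dim\mathcal C\le\rho .
$$

By Lemma B.2, the conditional expectation of the $2\ell$ factors $a$ and $\bar a$ has modulus at most $Q^{-\rho'}\theta^{\ell-\rho'}$. The expectation of the whole term therefore has modulus at most

$$
\theta^{-2\ell}\Big(\frac Q{|T|}\Big)^{2\ell|I|}Q^{-\rho-\xi}\,\theta^{\ell-\rho'}\ \le\ \theta^{-\ell}\Delta^{-\rho}|T|^{-\xi}. \tag{B7}
$$

Here we used $Q\le|T|$, $\xi\le2\ell|I|$, $\rho'\le\rho$ and $\theta\le1$.

It remains to sum (B7), choosing one entry at a time. There are $2^n$ choices of $k_0$. A new step has at most $\Delta$ choices and carries the weight $\Delta^{-1}$. A new auxiliary vector has at most $|T|$ choices and carries the weight $|T|^{-1}$. An entry that is not new has at most $3^L$ choices, because it is determined by its coordinates on an information set of the current span. Each entry thus contributes a factor of at most $1+3^L$. ∎

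### 4. Proof of Theorem 3

*Parameters.* Choose $1/3<p'<p(R)$ and an integer $\ell$ such that

$$
R-h(p')+2/\ell<E(R)+\eta. \tag{B8}
$$

Since $r(p')>R$, the number $\gamma=[r(p')-R]/3$ is positive. Put $J=\lceil3/\gamma\rceil$ and $z=\lfloor p'n\rfloor$. As $n=N-O(\log N)$, for large $N$ we have

$$
\Delta\le Q\le2^{-2\gamma n}|T|\le3^n,\qquad\theta^{-1}=2^{[R-h(p')]N+O(\log N)}. \tag{B9}
$$

Let $\beta'$ denote the weights (6) without the final 1. Identify $\mathbb F$ with the integers $|m|<Q/2$, and write $\widetilde\alpha(x)=\sum_{|m|<Q/2}\alpha(m)e^{imx}$.

*Splitting the target.* Write $f=\widetilde a_0+2\widetilde a$, where $a_0$ consists of the Fourier coefficients of $f$ with modulus greater than $\theta^{1/2}$. Parseval's identity gives

$$
\sum_m|a_0(m)|\le\theta^{-1/2}. \tag{B10}
$$

Consequently $|\widetilde a(x)|\le(1+\theta^{-1/2})/2\le\theta^{-1/2}$, and $a$ is $\theta$-flat. Note that $a$ does not depend on the random weights.

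Define $a_1=a$ and $a_{j+1}(m)=a_j(m)[1-\nu(m-t_j)]$. With $\alpha_j(m)=a_j(m)\nu(m-t_j)$, we obtain the identity

$$
f=\widetilde a_0+2\sum_{j=1}^J\widetilde\alpha_j+2\widetilde a_{J+1}. \tag{B11}
$$

*The first and last terms.* We use the standard second-moment estimate for random subset sums [16]. Distinct $s,s'\in T$ satisfy $s\cdot b=s'\cdot b$ in $\mathbb F$ with probability $1/Q$. Therefore

$$
\kappa=\frac1Q\sum_m[1-\nu(m)]^2\quad\text{satisfies}\quad\mathbb E_b\,\kappa\le\frac Q{|T|}.
$$

Except with probability $2^{-\gamma n}$, we have $\kappa\le2^{-\gamma n}$, and then $Q\kappa^J\le2^{-n}$.

Condition on such a $b$. Cauchy–Schwarz and the independence of the $t_j$ give

$$
\mathbb E_t\Big(\sum_m|a_{J+1}(m)|\Big)^2\le Q\kappa^J\le2^{-n}.
$$

Also, $\nu$ vanishes on at most a fraction $\kappa$ of $\mathbb F$. The probability that some $m$ has $\nu(m-t_j)=0$ for all $j$ is thus at most $Q\kappa^J$.

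Hence, except with a further probability $2^{1-n}$, two statements hold. First, $\sum_m|a_{J+1}(m)|\le1$. Second, every integer $|m|<Q/2$ has a representation over the integers of the form

$$
m=s\cdot b+t_j-cQ,\qquad s\in T. \tag{B12}
$$

Any such representation has $|c|\le n+1$, so $cQ$ lies in the spectrum of the weights $Q,2Q,\ldots,2^{N_c-1}Q$. Every $|m|<Q/2$ is therefore in the spectrum of $\beta'$. Lemma B.1(a,b) and (B10) now give

$$
\|\widetilde a_0\|_{\beta'}\le2\theta^{-1/2},\qquad\|\widetilde a_{J+1}\|_{\beta'}\le2. \tag{B13}
$$

*The middle terms.* The matrix $X_j[a_j]$ is a signed sum of $2^{j-1}$ matrices of the form treated in Lemma B.3. By Markov's inequality, except with probability $2^J(1+3^L)^L2^{-n}$,

$$
\|X_j[a_j]\|\le2^J2^{n/\ell}\theta^{-1/2}\quad\text{for all }j\le J. \tag{B14}
$$

For $|c|\le n+1$, let $X_{j,c}$ retain those entries of $X_j[a_j]$ for which the integer $(k-k')\cdot b+t_j-cQ$ has modulus less than $Q/2$. This confines $(k-k')\cdot b$ to a set $\mathcal I$ of $Q$ consecutive integers. With $U_y=\operatorname{diag}(e^{-i(k\cdot b)y})$, we have

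$$
X_{j,c}=\frac1{2\pi}\int_0^{2\pi}\Big(\sum_{u\in\mathcal I}e^{iuy}\Big)\,U_y\,X_j[a_j]\,U_y^\dagger\,dy .
$$

A Dirichlet kernel with $Q$ terms has $L^1$ norm at most $1+\ln Q$. Thus $\|X_{j,c}\|\le(1+\ln Q)\|X_j[a_j]\|$.

Each $s\in T$ arises from $2^z$ pairs $(k,k')$, and $2^{z-n}\theta^{-1}=Q/|T|$. Comparing the coefficients of $e^{imx}$ on the two sides shows that

$$
\widetilde\alpha_j(x)=\sum_{|c|\le n+1}e^{i(t_j-cQ)x}\cdot2^{-n}\sum_{k,k'}(X_{j,c})_{kk'}\,e^{i(k-k')\cdot bx}.
$$

The second factor in each summand has the form (B1), with weights $b$ and uniform $\pi$. The first factor is a frequency of the remaining gates. Lemma B.1(a–c) gives

$$
\|\widetilde\alpha_j\|_{\beta'}\le2(2n+3)(1+\ln Q)\,\|X_j[a_j]\|. \tag{B15}
$$

*Conclusion.* Combine (B11) with (B13)–(B15). Except with exponentially small probability,

$$
\|f\|_{\beta'}\le O(N^2)\,2^{N/\ell}\,\theta^{-1/2}.
$$

All constants are independent of $f$. By (B8) and (B9), the right side is less than $2^{[E(R)+\eta]N/2}$ for large $N$. Lemma B.1(d) completes the proof. ∎

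## APPENDIX C: GAIN REQUIRED BY EXPONENTIAL ENCODING

Label the gates so that $\beta_j=3^{j-1}$. The map $s\mapsto s\cdot\beta$ is then a bijection from $\{-1,0,1\}^N$ onto the integers in $[-d,d]$ [3].

### 1. Proof of Proposition 4(a)

Let $F(\phi)$ be the output of the circuit when gate $j$ receives an arbitrary angle $\phi_j$. Then $|F|\le1$ and $F(\phi)=\sum_sc_se^{is\cdot\phi}$. By the bijection, $c_s$ is the Fourier coefficient of $f_{\rm Q}$ at $s\cdot\beta$. Hence

$$
F(\phi)=\langle f_{\rm Q},D_\phi\rangle,\qquad D_\phi(x)=\prod_{j=1}^N\big[1+2\cos(\phi_j-3^{j-1}x)\big].
$$

Averaging over independent uniform angles gives

$$
\mathbb E_\phi\|D_\phi\|_1=\|1+2\cos x\|_1^N=\Big(\frac13+\frac{2\sqrt3}\pi\Big)^N .
$$

Fix a $\phi$ for which $\|D_\phi\|_1$ is at least this average. Let $f$ be the degree-$d$ Fourier partial sum of $\operatorname{sgn}D_\phi$, divided by $1+\ln K$. The bound on the Dirichlet kernel shows that $f\in C_K$.

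Since $D_\phi$ has degree $d$, we have $\langle f,D_\phi\rangle=\|D_\phi\|_1/(1+\ln K)$. If $f=\Lambda f_{\rm Q}$, this quantity equals $\Lambda F(\phi)\le\Lambda$, which proves Eq. (7). ∎

### 2. Proof of Proposition 4(b)

Choose $z$ to maximize $\binom Nz4^{N-z}$. Then $z<N$, and the maximum is at least $5^N/(N+1)$.

Apply Lemma A.1 with $S=\{k\cdot\beta:k\in\{0,1\}^N\}$ and with $\Gamma$ the set of $s\cdot\beta$ for which $s$ has exactly $z$ zeros. By the bijection, $|\Gamma|=\binom Nz2^{N-z}$, and each row of $A$ has $\tau=\binom Nz$ nonzero entries. With probability $1-o(1)$, both (A1) and $\|A\|\le N\sqrt{2\tau}$ hold.

The frequencies in (A4) are now distinct integers, so $\sum_k\|v_k\|^2=1$. If $f_\sigma=\Lambda f_{\rm Q}$, then (A3) gives

$$
|\Gamma|=\langle\Phi,g\rangle\le\Lambda\,N\sqrt d\;N\sqrt{2\tau}.
$$

It follows that

$$
\Lambda^2\ge\frac{\binom Nz4^{N-z}}{N^4\,3^N}\ge\frac{(5/3)^N}{N^4(N+1)} .
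$$

∎

## REFERENCES

[1] M. Cerezo *et al.*, Variational quantum algorithms, Nat. Rev. Phys. **3**, 625 (2021).

[2] M. Schuld, R. Sweke, and J. J. Meyer, Effect of data encoding on the expressive power of variational quantum-machine-learning models, Phys. Rev. A **103**, 032430 (2021).

[3] S. Shin, Y. S. Teo, and H. Jeong, Exponential data encoding for quantum supervised learning, Phys. Rev. A **107**, 012422 (2023); arXiv:2206.12105.

[4] E. Peters and M. Schuld, Generalization despite overfitting in quantum machine learning models, Quantum **7**, 1210 (2023).

[5] P. Holzer and I. Turkalj, Spectral invariance and maximality properties of the frequency spectrum of quantum neural networks, arXiv:2402.14515.

[6] B. Jaderberg *et al.*, Let quantum neural networks choose their own frequencies, Phys. Rev. A **109**, 042421 (2024).

[7] M. Kordzanganeh, P. Sekatski, L. Fedichkin, and A. Melnikov, An exponentially-growing family of universal quantum circuits, Mach. Learn.: Sci. Technol. **4**, 035036 (2023).

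[8] H. Mhiri, L. Monbroussou, M. Herrero-González, S. Thabet, E. Kashefi, and J. Landman, Constrained and vanishing expressivity of quantum Fourier models, arXiv:2403.09417.

[9] P. Sulimov and C. Lehmann, Hidden selection rules and amplitude ceilings in quantum Fourier models, arXiv:2611.01314.

[10] Z. Yu, H. Yao, M. Li, and X. Wang, Power and limitations of single-qubit native quantum neural networks, Adv. Neural Inf. Process. Syst. **35** (2022).

[11] H.-C. Cheng, M.-H. Hsieh, and P.-C. Yeh, The learnability of unknown quantum measurements, Quantum Inf. Comput. **16**, 615 (2016).

[12] R. Salem and A. Zygmund, Some properties of trigonometric series whose terms have random signs, Acta Math. **91**, 245 (1954).

[13] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. **12**, 389 (2012).

[14] J. Edmonds, Lehman's switching game and a theorem of Tutte and Nash-Williams, J. Res. Natl. Bur. Stand. **69B**, 73 (1965).

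[15] Z. Füredi and J. Komlós, The eigenvalues of random symmetric matrices, Combinatorica **1**, 233 (1981).

[16] P. Erdős and A. Rényi, Probabilistic methods in group theory, J. Anal. Math. **14**, 127 (1965).
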